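# Pseudomonotone Weights and the Convergence of the Projected Surrogate Constraints Method

Claude

*Autonomous unpublished manuscript*

The projected surrogate constraints method (PSC-method) for the linear split feasibility problem (LSFP) moves along a weighted sum of the normals of the violated constraints. If the problem is infeasible, its behaviour depends on the rule which turns violations into weights. Cegielski [5] proved convergence for residually directed weights which satisfy a compatibility condition. We ask which rules can be used at all.

We consider compact constraint sets, and weights which are locally Lipschitz, piecewise smooth functions of the violations. For every such function which is not pseudomonotone we construct an LSFP on which the method diverges from every relatively interior starting point, for every bounded nonsummable sequence of step sizes. This LSFP has a curved three-dimensional constraint set and one variable which is absent from the inequalities. It follows that, for short constant steps, pseudomonotonicity is necessary and sufficient for the extragradient version of the method to converge on all problems. The same holds for the PSC-method itself if the weights come from a penalty function. In particular, for two or more inequalities, separable weights give convergence on all problems if and only if they are nondecreasing.

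*Keywords:* Split feasibility problem, surrogate constraints, pseudomonotonicity, extragradient method, divergence

*2020 Mathematics Subject Classification:* 65K05, 65K15, 90C25

## 1. Introduction

Let $A$ be an $n\times m$ matrix with columns of norm one, let $b\in\mathbb R^m$, and let $C\subset\mathbb R^n$ be nonempty and convex. Throughout the paper $C$ is compact. The *linear split feasibility problem* (LSFP) asks for a point of
$$M=\{x\in C: A^\top x\le b\}.$$
It is a special case of the problem of Censor and Elfving [6]. We allow $M=\varnothing$.

Let $r(x)=A^\top x-b$ be the residual. The *projected surrogate constraints method* (PSC-method) of Cegielski [5] is the iteration
$$x_1\in C,\qquad x_{k+1}=P_C(x_k-\gamma_kAw(x_k)), \tag{1}$$
where $w(x)\in\mathbb R^m_+$ is a vector of weights. We include the relaxation parameter in the step size $\gamma_k>0$. As in the examples of [5, Section 3], the weights will be a function of the violations,
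$$w(x)=f(r_+(x)).$$

**Definition 1.1.** A locally Lipschitz map $f:\mathbb R^m_+\to\mathbb R^m_+$ is called a *weight map* if

(a) $f_i(t)=0$ whenever $t_i=0$,

(b) $f(t)\ne0$ whenever $t\neq0$,

(c) $f$ is piecewise smooth, in the sense that it is of class $C^1$ on an open set $\Omega\subset\operatorname{int}\mathbb R^m_+$ whose complement in $\mathbb R^m_+$ has measure zero.

For $f(t)=t$ and a constant step size, (1) is the CQ-method of Byrne [4]. The long steps of Yang and Murty [17] are $\gamma_k=\mu\langle r(x_k),w(x_k)\rangle/\|Aw(x_k)\|^2$ with $\mu\in(0,2)$. One can also compute the weights at a predicted point, as in the extragradient method of Korpelevich [15]:
$$\tilde x_k=P_C(x_k-\gamma_kAw(x_k)),\qquad x_{k+1}=P_C(x_k-\gamma_kAw(\tilde x_k)). \tag{2}$$

If $M\neq\varnothing$, then (1) with a small constant step size converges for every weight map. For infeasible problems, [5, Theorem 5.1] gives convergence under a compatibility condition and the *residual orientation* inequality
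$$\rho\langle r(x)-r(z),w(x)-w(z)\rangle\ge\|w(x)-w(z)\|^2. \tag{3}$$
A weight map is chosen before the data $A,b,C$ are known, so it is natural to ask for a converse. *Which weight maps give convergence for every LSFP?* We show that they must be pseudomonotone. This condition is also sufficient for (2), and for (1) in two large classes of weight maps.

Pseudomonotonicity is well known as a *sufficient* condition. It gives convergence of the extragradient method [10, Section 12.1.2] and of gradient and gradient projection methods [14, 16]. A strengthened form of it gives convergence of the projection method [9]. On the side of necessity, John [12] characterized it by the coincidence of the Stampacchia and Minty solution sets. That result concerns solutions rather than iterates, and it leaves room for convergence without pseudomonotonicity. Indeed, the gradient projection method converges for nonconvex analytic objectives on compact semialgebraic sets [2].

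Bounded divergent sequences are known for descent methods on specially constructed smooth functions [1], and for several other methods on specially constructed convex data [3]. In our situation the operator cannot be designed. It is given, and it may be polynomial or fail to be a gradient. Only the convex set is constructed, and one set has to serve for all step sizes and starting points.

In Section 2, we describe the fixed points and a class of sequences which covers both (1) and (2). In Section 3, we study pseudomonotone weight maps. In Section 4, we adapt known arguments to obtain sufficient conditions for convergence. Section 5 contains the main new step, the construction of a divergent problem for an arbitrary weight map which is not pseudomonotone. In Section 6, we derive the necessary and sufficient conditions.

We use the following notation:

$r_+$ is the nonnegative part of a vector $r$, and $e=(1,\dots,1)^\top$,

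$P_C$, $N_C(x)$ and $\operatorname{ri}C$ are the metric projection onto $C$, the normal cone and the relative interior,

$G(x)=Aw(x)$, and $T(x)=P_C(x-\gamma G(x))$ for a step size $\gamma>0$,

$\lambda=\lambda_{\max}(A^\top A)$,

$\ell$ is the Lipschitz constant of $f$ on the smallest cube $[0,a]^m$, $a\ge1$, which contains $r_+(C)$,

$L=\ell\lambda$, which is a Lipschitz constant of $G$ on $C$.

We call a step size $\gamma$ *short* if $0<\gamma\le 1/(4L)$.

## 2. Fixed points and PSC-sequences

The set
$$\operatorname{Fix}T=\{z\in C:-G(z)\in N_C(z)\}$$
does not depend on $\gamma$ (see [5, Lemma 2.1]). It is nonempty by the Brouwer theorem. We often use the following standard inequality: if $x^+=P_C(x-\gamma u)$ and $z\in C$, then
$$\|x^+-z\|^2\le\|x-z\|^2-\|x-x^+\|^2+2\gamma\langle u,z-x^+\rangle. \tag{4}$$

**Lemma 2.1.** *Let $x,z\in C$, $t=r_+(x)$ and $t'=r_+(z)$. Then*
$$\langle G(x),x-z\rangle\ge\langle f(t),t-t'\rangle,\qquad \langle G(z),x-z\rangle\le\langle f(t'),t-t'\rangle. \tag{5}$$
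*In particular, $\langle f(t'),t-t'\rangle\ge0$ if $z\in\operatorname{Fix}T$. If $M\ne\varnothing$, then $\operatorname{Fix}T=M$.*

**Proof.** By Definition 1.1(a), $\langle f(t),r(x)\rangle=\langle f(t),t\rangle$. Since $f(t)\ge0$, we have $\langle f(t),r(z)\rangle\le\langle f(t),t'\rangle$. This gives the first inequality, and the second follows by exchanging $x$ and $z$.

Clearly $M\subset\operatorname{Fix}T$. If $x\in M$ and $z\in\operatorname{Fix}T$, then $t=0$, so $\langle f(t'),t'\rangle\le0$. By Definition 1.1(a) and (b), $t'=0$. □

**Definition 2.2.** A sequence $(x_k)\subset C$ is called a *PSC-sequence* if
$$x_{k+1}=P_C(x_k-\gamma_kG(\tilde x_k)),$$
where $\gamma_k>0$, $\sup_k\gamma_k<\infty$, $\sum_k\gamma_k=\infty$, and for each $k$ one of the following conditions holds:

(A) $\tilde x_k=x_k$,

(B) $\gamma_k$ is short, $\tilde x_k\in C$ and $\|\tilde x_k-x_{k+1}\|\le\|x_k-x_{k+1}\|$.

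Steps of type (A) are the steps of (1), and they need not be short. Short steps of (2) are of type (B), because
$$\|\tilde x_k-x_{k+1}\|\le\tfrac14\|x_k-\tilde x_k\|\le\tfrac14\|x_k-x_{k+1}\|+\tfrac14\|\tilde x_k-x_{k+1}\|.$$
Short implicit (proximal) steps, where $\tilde x_k=x_{k+1}$, are also of type (B).

**Lemma 2.3.** *The limit of a convergent PSC-sequence belongs to $\operatorname{Fix}T$.*

**Proof.** Let $x_k\to x^*$ and $z\in C$. Then also $\tilde x_k\to x^*$. By (4), the partial sums of $\sum_k\gamma_k\langle G(\tilde x_k),x_{k+1}-z\rangle$ are bounded above. Since $\sum_k\gamma_k=\infty$, we get $\langle G(x^*),x^*-z\rangle\le0$. □

**Remark 2.4.** Let $(x_k)\subset C$ satisfy $x_k-T(x_k)\to0$, and let
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2+\varepsilon_k\quad\text{for all }z\in\operatorname{Fix}T,$$
with summable $\varepsilon_k\ge0$. Every cluster point is a fixed point. Taking one of them as $z$, we see that the whole sequence converges to it.

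## 3. Conditions for weights

**Definition 3.1** (Karamardian [13]). A weight map $f$ is *pseudomonotone* if, for all $t,t'\in\mathbb R^m_+$,
$$\langle f(t'),t-t'\rangle\ge0\ \Longrightarrow\ \langle f(t),t-t'\rangle\ge0.$$

If (3) holds for all problems and all $x,z\in C$, then $f$ is monotone, hence pseudomonotone. Unlike (3), pseudomonotonicity is preserved when $f$ is multiplied by a positive function.

For $C^1$ maps the next criterion is due to Crouzeix and Ferland [7]. We include a proof since our maps are only piecewise smooth. For $\varepsilon\in(0,1)$, denote
$$K_\varepsilon=\{t\in\mathbb R^m_+:\varepsilon\le e^\top t\le1/\varepsilon\}.$$

**Lemma 3.2.** *A weight map $f$ is pseudomonotone if and only if*
$$\langle f'(t)d,d\rangle\ge0\quad\text{for all }t\in\Omega\text{ and all }d\perp f(t). \tag{6}$$

**Proof.** Let $f$ be pseudomonotone, $t\in\Omega$ and $d\perp f(t)$. Then $\langle f(t+\tau d),d\rangle\ge0$ for small $\tau>0$, which gives (6).

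Conversely, suppose (6). By contraposition, it is enough to prove that $\langle f(t'),t-t'\rangle>0$ implies $\langle f(t),t-t'\rangle>0$. The premise forces $t,t'\neq0$, so both points lie in some $K_\varepsilon$. On this convex set $f$ is Lipschitz and $\|f\|$ is bounded away from zero. Split an arbitrary vector $d$ into its components orthogonal and parallel to $f(u)$. Then (6) gives a constant $c$ such that
$$\langle f'(u)d,d\rangle\ge-c\|d\|\,|\langle f(u),d\rangle|,\qquad u\in K_\varepsilon\cap\Omega.$$
Put $d=t-t'$ and
$$\chi(\tau)=\langle f(t'+\tau d),d\rangle,\qquad\tau\in[0,1]. \tag{7}$$
By the Fubini theorem, for almost every pair $(t',t)\in K_\varepsilon^2$ we have $t'+\tau d\in\Omega$ for almost every $\tau$. For such a pair the Lipschitz function $\chi$ satisfies $\chi'\ge-c'|\chi|$ almost everywhere, where $c'=c\operatorname{diam}K_\varepsilon$. Hence $\chi(1)\ge\exp(-c')\chi(0)$ if $\chi(0)>0$. By continuity, this inequality holds for all pairs with $\chi(0)>0$. □

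**Definition 3.3.** A weight map is *of penalty type* if $f=g\nabla\Phi$ on $\mathbb R^m_+\setminus\{0\}$, where $\Phi$ is of class $C^1$ and $g$ is continuous and positive on this set. It is *separable* if $f_i(t)=\varphi_i(t_i)$ for all $i$.

Separable weight maps are of penalty type. The next argument is in the spirit of Debreu and Koopmans [8].

**Lemma 3.4.** *Let $m\ge2$. A separable weight map is pseudomonotone if and only if all $\varphi_i$ are nondecreasing.*

**Proof.** If all $\varphi_i$ are nondecreasing, then $f$ is monotone.

Conversely, let $f$ be pseudomonotone. Each $\varphi_i$ is locally Lipschitz, and it is positive on $(0,\infty)$ by Definition 1.1. Condition (6) with $d=(1/\varphi_1(t_1),-1/\varphi_2(t_2),0,\dots,0)^\top$ gives
$$(1/\varphi_1)'(t_1)\le-(1/\varphi_2)'(t_2)$$
for almost all $(t_1,t_2)$. The mean of the right-hand side over $t_2\in[1,1+R]$ is at most $1/(R\varphi_2(1))$. Letting $R\to\infty$, we obtain $\varphi_1'\ge0$ almost everywhere. The other indices are treated in the same way. □

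Constraints are often given priorities by replacing $f$ with $Vf$, where $V$ is a positive diagonal matrix (compare [5, Example 3.16]). Few weight maps remain pseudomonotone for all priorities.

**Lemma 3.5.** *Let $m\ge3$. Let $f$ be a weight map which is of class $C^1$ on $\operatorname{int}\mathbb R^m_+$ and satisfies $f_i(t)>0$ whenever $t_i>0$. Then $Vf$ is pseudomonotone for every positive diagonal matrix $V$ if and only if*
$$f_i(t)=g(t)\varphi_i(t_i),\qquad t\ne0,\quad i=1,\dots,m, \tag{8}$$
*where $g$ is continuous and positive and all $\varphi_i$ are continuous and nondecreasing.*

**Proof.** If (8) holds, then $Vf$ is a positive multiple of a monotone map.

For the converse, fix $t\in\operatorname{int}\mathbb R^m_+$ and put $J_{il}=\partial_l\ln f_i(t)$. Every positive vector $u$ equals $Vf(t)$ for some $V$. Therefore, by Lemma 3.2, for all positive $u$ and all $d$,
$$\sum_lu_ld_l=0\ \Longrightarrow\ \sum_lu_ld_l(Jd)_l\ge0.$$
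Let $d_i>0>d_j$. Take $u_i=1/d_i$ and $u_l=\varepsilon$ for $l\ne i,j$, and determine $u_j$ from the premise. Then $u_j\to-1/d_j>0$ as $\varepsilon\to0$, and in the limit
$$(Jd)_i\ge(Jd)_j.$$
The remaining coordinates of $d$ are arbitrary, so $J_{il}=J_{jl}$ for $l\ne i,j$. Letting $d_j\to0$, we also get $J_{ii}\ge J_{ji}$. Thus $\ln(f_i/f_j)$ depends only on $(t_i,t_j)$ and is nondecreasing in $t_i$.

For distinct $i,j,l$ we have $\partial_i\ln(f_i/f_j)=\partial_i\ln(f_i/f_l)$. The left-hand side depends only on $(t_i,t_j)$ and the right-hand side only on $(t_i,t_l)$. Hence both equal a continuous function $\alpha_i(t_i)\ge0$. Put $\varphi_i=\exp\int\alpha_i$. The functions $f_i/\varphi_i$ have constant ratios, so they coincide for suitable constants of integration. This is (8) in the interior of the orthant.

Finally, $f_i/f_j\to0$ as $t_i\to0$ with the other coordinates fixed, so $\varphi_i(0+)=0$. The function $g=e^\top f/\sum_i\varphi_i$ is then continuous and positive on $\mathbb R^m_+\setminus\{0\}$, and (8) extends by continuity. □

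**Example 3.6.** The weights $\varphi_i(\tau)=\tau/(1+\tau^2)$ discount very large violations, as is common in robust estimation. By Lemma 3.4 they are not pseudomonotone for $m\ge2$.

**Example 3.7.** Let $m\ge3$, $\theta\in(0,1)$ and
$$f_i(t)=\big(t_i-\theta\,e^\top t/m\big)_+.$$
This greedy rule ignores constraints whose violation is below a fraction of the mean violation. Near $t=(2,1,\varepsilon,\dots,\varepsilon)^\top$, for small $\varepsilon>0$, only $f_1$ and $f_2$ are nonzero, and $f_1(t)=f_2(t)+1$ at this point. The vector $d=(f_2(t),-f_1(t),-N,0,\dots,0)^\top$ is orthogonal to $f(t)$, and
$$\langle f'(t)d,d\rangle=f_1(t)^2+f_2(t)^2-\theta(1+N)/m<0$$
for large $N$. Hence $f$ is not pseudomonotone.

## 4. Fejér monotonicity

In this section the step size $\gamma$ is constant. The first lemma extends [5, Theorem 4.2] by allowing $w(z)$ in (3) to be replaced with any nonnegative multiple of itself.

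**Lemma 4.1.** *Let $\rho>0$. Suppose that for all $t\in r_+(C)$ and $t'\in r_+(\operatorname{Fix}T)$ there is $\theta\ge0$ with*
$$\rho\langle t-t',f(t)-\theta f(t')\rangle\ge\|f(t)-\theta f(t')\|^2. \tag{9}$$
*If $0<\gamma<2/(\rho\lambda)$, then every sequence generated by (1) converges to an element of $\operatorname{Fix}T$.*

**Proof.** Let $z\in\operatorname{Fix}T$. Choose $\theta$ for $t=r_+(x_k)$, $t'=r_+(z)$, and put $u_k=f(t)-\theta f(t')$. By (5) and (9), $\langle Au_k,x_k-z\rangle\ge\|u_k\|^2/\rho$. Since $z=P_C(z-\gamma\theta G(z))$ and $P_C$ is firmly nonexpansive,
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\gamma\Big(\frac2\rho-\gamma\lambda\Big)\|u_k\|^2-\|x_k-x_{k+1}-\gamma Au_k\|^2.$$
Hence $u_k\to0$ and $x_k-x_{k+1}\to0$, and Remark 2.4 applies. □

**Remark 4.2.** If $M\ne\varnothing$, then $t'=0$ by Lemma 2.1. Definition 1.1(a) gives $f_i(t)\le\ell t_i$ on $r_+(C)$, so (9) holds with $\rho=\ell$. Thus, on feasible problems, (1) converges with a short step size for every weight map.

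**Theorem 4.3.** *Let $f$ be a pseudomonotone weight map. For every LSFP and every starting point, the iterates converge to an element of $\operatorname{Fix}T$ in each of the following cases:*

(a) *the method is (2) and $\gamma$ is short;*

(b) *the method is (1), $f$ is of penalty type and $\gamma$ is short;*

(c) *the method is (1), $f$ is of class $C^1$ on $\mathbb R^m_+\setminus\{0\}$, $\langle f'(t)d,d\rangle>0$ for all $t\ne0$ and all nonzero $d\perp f(t)$, and $\gamma$ is below a positive bound which depends on the problem.*

**Proof.** By Lemma 2.1 and pseudomonotonicity,
$$\langle G(x),x-z\rangle\ge0\quad\text{for all }x\in C,\ z\in\operatorname{Fix}T. \tag{10}$$

(a) This is the argument of [15]. Let $z\in\operatorname{Fix}T$. Apply (4) to the second step of (2) with the point $z$, and to the first step with the point $x_{k+1}$. Adding these inequalities and using (10) at $\tilde x_k$, we obtain
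$$\begin{aligned}\|x_{k+1}-z\|^2&\le\|x_k-z\|^2-\|x_k-\tilde x_k\|^2-\|\tilde x_k-x_{k+1}\|^2+2\gamma\langle G(\tilde x_k)-G(x_k),\tilde x_k-x_{k+1}\rangle\\&\le\|x_k-z\|^2-(1-\gamma^2L^2)\|x_k-T(x_k)\|^2.\end{aligned}$$
Now Remark 2.4 applies.

(b) We follow [14, 16]. By Remark 4.2 we may assume $M=\varnothing$. Since $\partial_i\Phi(t)=0$ for $t_i=0$, the function $\Psi(x)=\Phi(r_+(x))$ is of class $C^1$ near $C$, with $\nabla\Psi(x)=G(x)/g(r_+(x))$.

Put $\varepsilon_k=\langle G(x_k),x_k-x_{k+1}\rangle$. By (4), $\gamma\varepsilon_k\ge\|x_{k+1}-x_k\|^2$. For $x$ in the segment $[x_k,x_{k+1}]$ we therefore have
$$\langle G(x),x_{k+1}-x_k\rangle\le-\varepsilon_k+L\|x_{k+1}-x_k\|^2\le-\varepsilon_k/2.$$
Hence $\Psi(x_{k+1})\le\Psi(x_k)-\varepsilon_k/(2\bar g)$, where $\bar g$ is the maximum of $g$ on $r_+(C)$. Consequently $\sum_k\varepsilon_k<\infty$ and $x_{k+1}-x_k\to0$. By (4) and (10),
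$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2+2\gamma\varepsilon_k$$
for $z\in\operatorname{Fix}T$, and Remark 2.4 applies.

(c) Again we may assume $M=\varnothing$, so that $r_+(C)\subset K_\varepsilon$ for some $\varepsilon$. By Lemmas 2.1 and 4.1, it is enough to verify (9), with one constant $\rho$, for all $t,t'\in K_\varepsilon$ such that $a:=\langle f(t'),t-t'\rangle\ge0$.

By compactness there are $N,c>0$ such that
$$\langle f'(u)d,d\rangle+N\langle f(u),d\rangle^2\ge2c\|d\|^2,\qquad u\in K_\varepsilon,\ d\in\mathbb R^m.$$
Let $\eta>0$ be small. If $\|t-t'\|\le\eta$, take $\theta=1-Na\ge0$. By the uniform continuity of $f'$, the scalar product in (9) is at least $c\|t-t'\|^2$, while the right-hand side is $O(\|t-t'\|^2)$.

If $\|t-t'\|\ge\eta$, take $\theta=0$. The function (7) satisfies $\chi(0)\ge0$ and has a positive derivative at each of its zeros. Hence $\langle f(t),t-t'\rangle=\chi(1)>0$. These pairs form a compact set, so (9) holds for all of them if $\rho$ is large. □

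## 5. Divergent sequences

If (6) fails, then some curve orthogonal to the weights is curved in such a way that it can lie on the boundary of $C$ and consist of fixed points. We build a convex set whose lower surface descends to this curve through infinitely many terraces, tilted alternately to the left and to the right. Each terrace pushes the iterates a fixed distance sideways.

The first lemma shows that such terraces are compatible with convexity. It uses the classical device of composing with a rapidly growing function (see [11]). The subscripts $s$ and $y$ denote partial derivatives, and $Y_j=[4^{-j},2\cdot4^{-j}]$.

**Lemma 5.1.** *For every $c>0$ there are $y_0\in(0,1]$ and a $C^1$ function $F$ on $[-1,1]\times[0,y_0]$ such that*

(a) *$F(s,0)=0$, $F_y>0$ for $y>0$, and $\|\nabla F\|=O(y^2)$ uniformly in $s$,*

(b) *$F(s,y)+\frac c2s^2$ is convex,*

(c) *$(-1)^jF_s\ge F_y/y$ whenever $y\in Y_j$.*

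**Proof.** Choose a $C^\infty$ function $B$ on $(0,\infty)$ which equals $2$ on $[1,2]$, is nonincreasing on $[2,4]$, and satisfies $B(4y)=-4B(y)$. Then $B=(-1)^j\,2\cdot4^{-j}$ on $Y_j$, and
$$B=O(y),\qquad B'=O(1),\qquad B''=O(1/y).$$
The derivative $B'$ vanishes on the intervals $Y_j$ and does not change sign between two consecutive ones, so $|B'|$ is smooth. For $|s|\le1$ and $0<y\le1$, define
$$E(s,y)=sB(y)+\int_0^y\big(|B'(\tau)|+\tau^2\big)\,d\tau.$$
Uniformly in $s$ we have
$$y^2\le E_y=O(1),\quad0<E=O(y),\quad E_s=O(y),\quad E_{ss}=0,\quad E_{sy}=O(1),\quad E_{yy}=O(1/y).$$
For $y\in Y_j$ we have $E_y=y^2$ and $(-1)^jE_s\ge y=E_y/y$.

Put $\Theta(\tau)=\exp(-\tau^{-5})$. Define $F=\Theta(E)$ for $y>0$, and $F(s,0)=0$. We have $\Theta''(\tau)=(5\tau^{-6}-6\tau^{-1})\Theta'(\tau)$, and $\Theta''$ vanishes at zero faster than any power. Hence, for small $y$,
$$0<\Theta'(E)=O(y^6)\,\Theta''(E),\qquad0<\Theta''(E)=O(y^5).$$
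Since $\nabla F=\Theta'(E)\nabla E$, the function $F$ is of class $C^1$ up to $y=0$, and (a) and (c) hold.

Furthermore, for small $y>0$,
$$F_{ss}\ge0,\qquad F_{sy}=O(\Theta''(E)),\qquad F_{yy}=\Theta''(E)E_y^2+\Theta'(E)E_{yy}\ge\tfrac12y^4\Theta''(E).$$
Thus $F_{sy}^2=O(y^5)\,\Theta''(E)\le cF_{yy}\le(c+F_{ss})F_{yy}$ for $0<y\le y_0$, if $y_0$ is small enough. The Hessian of $F+\frac c2s^2$ is then positive semidefinite for $y>0$, and (b) follows by continuity. □

**Theorem 5.2.** *Let $f$ be a weight map which is not pseudomonotone. Consider the system $t\le0$ in the variables $x=(t,y)\in\mathbb R^m\times\mathbb R$. There is a three-dimensional compact convex set $C$ such that this LSFP is infeasible and every PSC-sequence with $x_1\in\operatorname{ri}C$ diverges. Moreover, the residuals $r(x_k)$ diverge.*

**Proof.** *Step 1: the set $C$.* By Lemma 3.2 there are $\bar t\in\Omega$ and a unit vector $d\perp f(\bar t)$ with $\langle f'(\bar t)d,d\rangle<0$. Put $q_0=\|f(\bar t)\|$ and $v=f(\bar t)/q_0$.

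The set $C$ will lie in the affine subspace of points $(\bar t+sd+hv,\,y)$, on which $(s,h,y)$ are orthonormal coordinates. The component of $G$ orthogonal to this subspace does not affect projections onto $C$. We may therefore replace $G$ with $(p,q,0)$, where
$$p(s,h)=\langle f(\bar t+sd+hv),d\rangle,\qquad q(s,h)=\langle f(\bar t+sd+hv),v\rangle.$$
These functions are of class $C^1$ near the origin, with $p(0,0)=0$, $p_s(0,0)<0$ and $q(0,0)=q_0$. Let $\kappa$ be the local solution of
$$p(s,\kappa(s))+q(s,\kappa(s))\kappa'(s)=0,\qquad\kappa(0)=0. \tag{11}$$
It is of class $C^2$, with $\kappa'(0)=0$ and $\kappa''(0)=-p_s(0,0)/q_0>0$.

Choose $\delta\in(0,1]$ and $c>0$ such that, for $|s|,|h|\le\delta$,
$$\bar t+sd+hv\in\Omega,\qquad\|(p,q)-(0,q_0)\|\le\frac{q_0}{10},\qquad|\kappa'|\le\frac1{20},\qquad\kappa''\ge c. \tag{12}$$
Take $F$ from Lemma 5.1, and decrease $y_0$ so that $F\le\delta/2$ and $\|\nabla F\|\le1/20$. On $[-\delta,\delta]\times[0,y_0]$ the function $\psi(s,y)=\kappa(s)+F(s,y)$ is convex, with $|\psi|<\delta$ and $\|\nabla\psi\|\le1/10$. Define
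$$C=\{(s,h,y):\ |s|\le\delta,\ \ 0\le y\le y_0,\ \ \psi(s,y)\le h\le\delta\}.$$
All residuals are positive on $C$, so $M=\varnothing$. We call the surface $h=\psi(s,y)$ the *floor*. The normal cone of $C$ is generated by the outer normals of the active constraints, and the outer normal of the floor is $(\psi_s,-1,F_y)$.

Let $x_k=(s_k,h_k,y_k)$ be a PSC-sequence with $y_1>0$. Write $\Delta s=s_{k+1}-s_k$, and similarly for other quantities. Let $\tilde p,\tilde q$ be the values of $p,q$ at $\tilde x_k$. Then
$$-(\Delta s+\gamma_k\tilde p,\ \Delta h+\gamma_k\tilde q,\ \Delta y)\in N_C(x_{k+1}). \tag{13}$$
The third coordinate of a normal vector is nonpositive at points with $y=0$ and nonnegative at points with $y>0$. By (13) and induction, $0<y_{k+1}\le y_k$ for all $k$. In particular $(y_k)$ converges, so the last assertion of the theorem follows from the divergence of $(x_k)$.

Suppose, for a contradiction, that $x_k\to x^*=(s^*,h^*,y^*)$.

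*Step 2: the position of the limit.* By Lemma 2.3, $-(p,q,0)\in N_C(x^*)$. Since $q>0$, the floor is active at $x^*$ with a positive multiplier. If $y^*>0$, the third coordinate of this normal vector would be positive. Hence $y^*=0$.

Put $\sigma=1$ if $s^*\ge0$, and $\sigma=-1$ otherwise. For large $k$, the only constraints which can be active at $x_{k+1}$ are the floor and $\sigma s\le\delta$. Therefore (13) becomes
$$\sigma(\Delta s+\gamma_k\tilde p+\nu_k\psi_s)\le0,\qquad\Delta h+\gamma_k\tilde q=\nu_k,\qquad\Delta y=-\nu_kF_y, \tag{14}$$
where $\nu_k\ge0$, and $\nu_k=0$ if $x_{k+1}$ is not on the floor. Here and below, derivatives written without an argument are evaluated at $x_{k+1}$.

*Step 3: the iterates reach the floor and stay on it.* By the nonexpansivity of $P_C$ and by (12), $\|\Delta x\|\le1.1\gamma_kq_0$. Hence $|\Delta\psi|\le0.11\gamma_kq_0$.

If $k$ is large and $x_{k+1}$ is not on the floor, then (14) gives $\Delta h\le-0.9\gamma_kq_0$. The nonnegative quantity $h-\psi$ then decreases by at least $\gamma_kq_0/2$. This is impossible if $x_k$ is on the floor. Since $\sum_k\gamma_k=\infty$, it also cannot happen for all large $k$. Thus all iterates with large index lie on the floor. For them $\Delta h=\Delta\psi$, and (14) gives
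$$\tfrac12\gamma_kq_0\le\nu_k\le2\gamma_kq_0. \tag{15}$$
The step sizes are bounded, so by Lemma 5.1(a)
$$\frac{y_k}{y_{k+1}}=1+\frac{\nu_kF_y}{y_{k+1}}\to1. \tag{16}$$

*Step 4: the sideways motion.* Put $D_k=|\Delta s|+|\Delta y|$. On the floor, $|\Delta h|\le D_k/10$ and $\|\Delta x\|\le1.1D_k$. By the second relation in (14),
$$\Delta s+\gamma_k\tilde p+\nu_k\psi_s=\Delta s+\nu_kF_s+\kappa'\Delta h+\gamma_k(\tilde p+\tilde q\kappa'). \tag{17}$$
Here $|\kappa'\Delta h|\le D_k/200$. To estimate the last term, define
$$\pi(x)=p(s,h)+q(s,h)\kappa'(s).$$
By (11), $\pi$ vanishes for $h=\kappa(s)$. It is Lipschitz in $h$, so $\pi=O(F)$ on the floor.

Since $F$ is convex in $y$ and vanishes for $y=0$, we have $F\le yF_y$. By (14) and (15),
$$\gamma_kF(x_{k+1})\le\frac2{q_0}\,y_{k+1}|\Delta y|=o(1)D_k.$$
By Lemma 5.1(a) we also have $|\Delta F|=o(1)D_k$. As the step sizes are bounded, it follows that
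$$\gamma_k|\pi(x_k)|+\gamma_k|\pi(x_{k+1})|=o(1)D_k.$$

For a step of type (A),
$$\gamma_k(\tilde p+\tilde q\kappa')=\gamma_k\pi(x_k)+\gamma_k\tilde q\big(\kappa'(s_{k+1})-\kappa'(s_k)\big)=o(1)D_k+\beta_k\Delta s.$$
By the mean value theorem and (12), $0\le\beta_k\le\beta$ with a constant $\beta$ independent of $k$.

For a step of type (B) we put $\beta_k=0$. In this case
$$\gamma_k|\tilde p+\tilde q\kappa'-\pi(x_{k+1})|\le\gamma_kL\|\tilde x_k-x_{k+1}\|\sqrt{1+(\kappa')^2}\le0.3D_k.$$

In both cases, (14) and (17) give, for large $k$,
$$(1+\beta_k)\sigma\Delta s+\nu_k\sigma F_s\le\tfrac12\big(|\Delta s|+|\Delta y|\big). \tag{18}$$

*Step 5: crossing a terrace.* Let $j$ be large, with $(-1)^j=\sigma$, and suppose that $y_{k+1}\in Y_j$. By Lemma 5.1(c) and (14), $\nu_k\sigma F_s\ge|\Delta y|/y_{k+1}$. Since $y_{k+1}\le1$, inequality (18) yields
$$(1+\beta_k)\sigma\Delta s-\tfrac12|\Delta s|\le-\frac{|\Delta y|}{2y_{k+1}}.$$
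This forces $\sigma\Delta s\le0$, and then
$$-\sigma\Delta s\ge\frac1{3+2\beta}\,\frac{|\Delta y|}{y_{k+1}}\ge\frac1{3+2\beta}\ln\frac{y_k}{y_{k+1}}. \tag{19}$$

The sequence $(y_k)$ decreases to zero and satisfies (16). For large $j$, the indices $k$ with $y_{k+1}\in Y_j$ therefore form a nonempty interval $k'\le k<k''$. We have $y_{k'}>2\cdot4^{-j}>2y_{k''+1}$, so $y_{k'}/y_{k''}\ge3/2$ by (16). Summing (19), we obtain
$$|s_{k''}-s_{k'}|\ge\frac{\ln(3/2)}{3+2\beta}.$$
The right-hand side does not depend on $j$, while $k'\to\infty$ as $j\to\infty$. This contradicts the convergence of $(s_k)$. □

**Remark 5.3.** Theorem 5.2 covers (1) with every constant step size. It also covers the long steps of [17], which on this set $C$ are bounded and bounded away from zero.

In general, $C$ cannot be chosen polyhedral, or even semialgebraic. For the weights of Example 3.6, (1) is the gradient projection method for the function $\frac12\sum_i\ln\big(1+(r_+(x))_i^2\big)$. With a small constant step size it converges on every compact convex semialgebraic set by [2].

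## 6. Convergence results

In this section, "every LSFP" means every problem with $m$ inequalities, any number of variables and a compact convex set $C$.

**Theorem 6.1.** *For a weight map $f$ the following conditions are equivalent:*

(i) *$f$ is pseudomonotone;*

(ii) *for every LSFP, every short constant step size and every starting point, method (2) converges to an element of $\operatorname{Fix}T$;*

(iii) *every LSFP has at least one convergent PSC-sequence which starts in $\operatorname{ri}C$.*

*If $f$ is of penalty type, these conditions are also equivalent to*

(iv) *for every LSFP, every short constant step size and every starting point, method (1) converges to an element of $\operatorname{Fix}T$.*

*The implication (iv) ⇒ (i) holds for every weight map.*

**Proof.** The implication (i) ⇒ (ii) is Theorem 4.3(a). For weight maps of penalty type, (i) ⇒ (iv) is Theorem 4.3(b). Each of (ii) and (iv) implies (iii), because the sequences in question are PSC-sequences and $\operatorname{ri}C\ne\varnothing$. Finally, (iii) ⇒ (i) is Theorem 5.2. □

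The first corollary shows that the monotonicity assumption in [5, Example 3.15] is necessary.

**Corollary 6.2.** *Let $m\ge2$. A separable weight map satisfies (iv) if and only if all $\varphi_i$ are nondecreasing.*

**Proof.** Combine Theorem 6.1 with Lemma 3.4. □

If priorities are allowed, then the separable form of that example is forced as well, up to a common positive factor.

**Corollary 6.3.** *Let $m\ge3$. Let $f$ be a weight map which is of class $C^1$ on $\operatorname{int}\mathbb R^m_+$ and satisfies $f_i(t)>0$ whenever $t_i>0$. Then $Vf$ satisfies (iv) for every positive diagonal matrix $V$ if and only if $f$ has the form (8).*

**Proof.** Necessity follows from (iv) ⇒ (i) and Lemma 3.5. If (8) holds, then every $Vf$ is pseudomonotone and of penalty type, so it satisfies (iv). □

For method (1), a nondegeneracy assumption can replace the existence of a penalty function.

**Corollary 6.4.** *Let $f$ be a weight map of class $C^1$ on $\mathbb R^m_+\setminus\{0\}$. Suppose that, for every $t\ne0$, the quadratic form $d\mapsto\langle f'(t)d,d\rangle$ is nondegenerate on $f(t)^\perp$. Then $f$ is pseudomonotone if and only if, for every LSFP and all sufficiently small constant step sizes, method (1) converges from every starting point.*

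**Proof.** If $f$ is pseudomonotone, the forms are positive semidefinite by Lemma 3.2 and continuity. They are therefore positive definite, and Theorem 4.3(c) applies. The converse is Theorem 5.2. □

**Remark 6.5.** The construction in Theorem 5.2 uses only that $f$ is nonzero and of class $C^1$ near a point where (6) fails. It therefore gives a converse to the classical convergence theorem for the extragradient method.

Let $U\subset\mathbb R^m$ be open and convex, and let $u:U\to\mathbb R^m\setminus\{0\}$ be of class $C^1$. Consider the extragradient method for the operator $(t,y)\mapsto(u(t),0)$. It converges on every compact convex subset of $U\times\mathbb R$, from every starting point and for all sufficiently small constant step sizes, if and only if $u$ is pseudomonotone. Sufficiency is the computation in Theorem 4.3(a). For necessity, the proof of Lemma 3.2, with a compact convex neighbourhood of the segment in place of $K_\varepsilon$, provides $\bar t$ and $d$. The proof of Theorem 5.2 then applies with $L$ a Lipschitz constant of the operator on $C$.

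**Remark 6.6.** Two questions are not settled here. First, for method (1) we do not decide the case of pseudomonotone weight maps which are neither of penalty type nor covered by Corollary 6.4, although Lemma 4.1 gives a sufficient condition for them. Second, the proof of Theorem 5.2 uses a variable which does not occur in the inequalities. We do not claim that pseudomonotonicity remains necessary if only matrices $A$ of full row rank are admitted.
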